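# Optimal Choosing Strategies for Dynamic Quantization among Unknown Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic abstraction built with a zoom quantizer has size proportional to the number of regions generated. We determine how many regions are needed to find a safe geometric path in $\mathbb R^n$, $n\ge2$, when obstacles can be examined only through tests such as intersection or distance tests. Suppose that the start and the target are joined by $k$ free cubes of radius at least $\delta$, where consecutive cubes overlap with a fixed relative margin and differ in size by a factor of at most two. Let $L=\log_2(1/\delta)$. For small $\delta$ and $k$ above a constant multiple of $L$, the optimal worst-case cost is $\delta^{-n}\exp(-\Theta(L^n/k^{n-1}))$, up to constant factors. The zoom rule of Ren and Dimarogonas attains this cost with suitably chosen centers, and no randomized method does better. Hence the worst-case advantage over a uniform grid disappears at $k\asymp L^{n/(n-1)}$, and the optimal competitive ratio is $\Theta(\delta^{-n}L^{-n/(n-1)})$. For $m$ axis-parallel box obstacles, with $m$ large and $k$ above a constant multiple of $L+\log^2m$, the optimal cost is $\Theta(\delta^{1-n}\min\{m,\sqrt{mk},\delta^{-1}\})$.

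## I. Introduction

Symbolic abstractions reduce controller synthesis to problems on finite graphs, but the uniform grids of the standard construction [2] are large. Ren and Dimarogonas [1] proposed to quantize only a sequence of overlapping regions. Each region carries the same number of abstract states. The next region contracts if the current one meets an obstacle or the target, and expands otherwise. Since a passage of width $\delta$ can be approached in about $\log(1/\delta)$ contractions, the final abstraction can be exponentially smaller than a grid. However, the right regions must first be found, and [1] does not bound how many are generated during the search.

Adaptive resolution also underlies multiscale and lazy abstractions [3], [4], subdivision planners [5], and planners based on expanding safe regions [6]. The lower bounds known to us concern other quantities: the accuracy of abstractions of autonomous systems [7], sample sets fixed before the obstacles are seen [8], and the distance traveled by a robot [9], [10]. They do not tell whether a small zoom abstraction can be found cheaply when one exists.

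This paper answers that question for methods which, like the update rule of [1], access the obstacles through tests. Let $k$ be the length of the best chain of free regions of radius at least $\delta$, and let $L=\log_2(1/\delta)$. There are three contributions, stated for small $\delta$ and $k\gtrsim L$.

1. We choose the centers so that the update rule of [1] finds a safe path after $O(\delta^{-n}\exp(-cL^n/k^{n-1}))$ regions, without knowing $k$ (Theorem 1).
2. We show that only the constants can be improved, even with randomization, arbitrary shapes, free jumps and exact distance measurements (Theorem 2). In particular, there are planar environments where $O(L^2)$ regions suffice, but finding them takes order $\delta^{-2}$ tests.
3. We determine the optimal order for a large number $m$ of box obstacles, provided that $k\gtrsim L+\log^2m$ (Theorem 3).

The closest mathematical work is in geometric function theory. Jones and Makarov [11] and Koskela and Rohde [12] bounded the dimension of the boundary of a domain through the growth of its hyperbolic or quasihyperbolic metric; see also [13]. The exponent $n-1$ is theirs, and Lemma 3 is a finite-scale counterpart of their estimates. A domain with a large boundary need not be hard to search, so our lower bound uses two interlaced domains, modeled on Osgood's curve [14]. Our search procedure adapts the tethered exploration of Duncan, Kobourov and Kumar [15]. All results used below are proved here.

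## II. Environments and Choosing Strategies

### A. Notations

Fix $n\ge2$ and a margin $\omega\in(0,1)$. All distances use the infinity norm, and $\mathbf B(x,r)$ is the closed cube with center $x$ and radius $r$. Its *core* is $\mathbf B(x,(1-\omega)r)$, which is the relative contraction of [1, Remark 1]. A *box* is a product of compact intervals, possibly degenerate.

Positive constants $c,C,C_0,C_1$ depend only on $n$ and $\omega$, and $c,C$ may change between occurrences. Throughout, $\delta$ is sufficiently small in terms of $n$ and $\omega$, and $L:=\log_2(1/\delta)$.

### B. Chains of Regions

We normalize the workspace, the start and the target as
$$X=(-2,3)^n,\qquad x_s=(2,0,0,\dots,0),\qquad x_f=(-1,1,0,\dots,0).$$
The initial region is $\mathcal S_0=\mathbf B(x_s,1/4)$. An *environment* is a closed set $\mathcal O\supseteq\mathbb R^n\setminus X$ disjoint from $\mathcal S_0$. A set is *free* if it misses $\mathcal O$, and *blocked* otherwise. A *safe path* is a free continuous path from $x_s$ to $x_f$.

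**Definition 1.** A *$\delta$-chain* is a sequence of free cubes, starting with $\mathcal S_0$, such that:

- all radii are at least $\delta$;
- consecutive radii have ratio in $[1/2,2]$;
- consecutive cores intersect, and the last core contains $x_f$.

The least number of cubes in a $\delta$-chain is denoted by $k_\delta(\mathcal O)$.

A quantizer with fixed range $M$ places $(2M+1)^n$ states in each region. Thus $k_\delta(\mathcal O)$ measures the size of the abstraction available to a designer who knows $\mathcal O$. Whenever it is finite, the free cells of a uniform grid of mesh $\omega\delta$ also contain a safe path. That grid has $\Theta(\delta^{-n})$ cells.

### C. Zoom Strategies and Test Methods

**Definition 2.** A *zoom strategy* generates regions $\mathcal S_i=\mathbf B(z_i,r_i)$, starting with $\mathcal S_0$, and observes whether each is free. It stops when a free region contains $x_f$. Otherwise:

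- if $\mathcal S_i$ is blocked, then $r_{i+1}=r_i/2$ and $z_{i+1}=z_i$;
- if $\mathcal S_i$ is free, then $r_{i+1}=2r_i$ and the strategy chooses $z_{i+1}\in\mathcal S_i$.

This is the size update of [1] with $\Omega_{\rm in}=1/2$ and $\Omega_{\rm out}=2$. The strategy decides where and when to generate the next region. On termination, the polygon through the centers and $x_f$ is a safe path.

The lower bounds apply to a much larger class.

**Definition 3.** A *test* specifies a function $g:\mathbb R^n\to[0,\infty]$ and returns $\inf_{\mathcal O}g$. A *test method* is an adaptive, possibly randomized, algorithm that accesses $\mathcal O$ only through tests. It *solves* $\mathcal O$ if it outputs a safe path with probability at least $2/3$. Its *cost* is the expected number of tests.

One test can decide whether an arbitrary set is free, measure the distance from a set to $\mathcal O$, or find the first obstacle along a ray. A zoom strategy makes one test per region. Labeling the cells of an abstraction as free or blocked takes one test per state.

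**Remark 1.** We study the choice of regions, and leave aside the synthesis of a controller inside them. The lower bounds hold for any continuous-time dynamics, because a safe trajectory is a safe path. The upper bounds produce a polygonal path, which the plant must be able to follow closely.

## III. Discrete Event based Search

### A. The Region Graph

For $x\notin\mathcal O$, let $\varrho(x)$ be the integer power of two satisfying
$$\varrho(x)<\operatorname{dist}(x,\mathcal O)\le2\varrho(x).$$
Then $\mathbf B(x,\varrho(x))$ is free and $\mathbf B(x,2\varrho(x))$ is blocked. Moreover,
$$\|x-y\|\le\varrho(x)/2\quad\Longrightarrow\quad\varrho(x)/2\le\varrho(y)\le2\varrho(x).\tag{1}$$

Define the vertex set
$$V:=\{v\notin\mathcal O:\ v-x_s\in(\varrho(v)/16)\mathbb Z^n,\ \varrho(v)\ge\omega\delta/4\}.$$
Distinct vertices $u,v$ are adjacent if $\|u-v\|\le\min\{\varrho(u),\varrho(v)\}/2$. Every edge is a free segment. Let $V(K)$ consist of the vertices within $K$ edges of $x_s$, and let $V_j(K)$ consist of those among them with $\varrho=2^{-j}$.

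The cubes $Q_v:=\mathbf B(v,\varrho(v)/128)$, $v\in V$, are pairwise disjoint subsets of $X$. Indeed, if $Q_u$ meets $Q_v$ and $\varrho(u)\le\varrho(v)$, then $\|u-v\|\le\varrho(v)/64$. By (1), both points lie in $x_s+(\varrho(v)/32)\mathbb Z^n$, so they coincide. In particular, $|V|\le C\delta^{-n}$.

**Lemma 1.** If $k_\delta(\mathcal O)\le k$, then $x_f\in\mathbf B(v,\varrho(v))$ for some $v\in V(\lceil128/\omega\rceil k)$.

*Proof.* Join $x_s$ to $x_f$ by a polygon with one segment in each core of the chain. In a cube of radius $r$, the segment has length at most $2r$, and its points satisfy $\varrho\ge\omega r/2$. Divide it into $\lceil128/\omega\rceil$ equal parts. Consecutive division points $y,y'$ then satisfy $\|y-y'\|\le\varrho(y)/32$.

Round each $y$ to a nearest point $v(y)$ of $x_s+(\varrho(y)/8)\mathbb Z^n$. By (1), $\varrho(y)/2\le\varrho(v(y))\le2\varrho(y)$, and hence $v(y)\in V$. Again by (1), $\varrho(v(y'))\ge\varrho(y)/2$ and
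$$\|v(y)-v(y')\|\le\left(\tfrac1{16}+\tfrac1{32}+\tfrac18\right)\varrho(y)<\varrho(y)/4.$$
Thus $v(y)$ and $v(y')$ are equal or adjacent. Finally, $v(x_s)=x_s$ and $\|v(x_f)-x_f\|\le\varrho(v(x_f))$. ∎

**Lemma 2.** For every integer $K\ge1$, a zoom strategy can visit all of $V(K)$ and return to $x_s$, unless it stops earlier at the target, using at most $C|V(3K)|$ regions. Here visiting $v$ means generating $\mathbf B(v,\varrho(v))$ and identifying the neighbors of $v$.

*Proof.* If the center is held at a free point $y$, the radius moves toward $\varrho(y)$ and then alternates between $\varrho(y)$ and $2\varrho(y)$. By (1), a strategy at $v$ can therefore move to any $y\in\mathbf B(v,\varrho(v)/2)$, determine $\varrho(y)$, and return, using $O(1)$ regions. All neighbors of $v$ are among the $33^n$ points of $x_s+(\varrho(v)/32)\mathbb Z^n$ in this cube. Hence a visit, or the traversal of an edge, takes $O(1)$ regions.

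The search maintains disjoint connected *groups* of visited vertices. Initially, $\{x_s\}$ is the only group. While some unprocessed group is joined to $x_s$ by at most $K$ edges through visited vertices, process it as follows.

1. Walk to the group and tour a spanning tree of it.
2. Whenever the current vertex of the tour has an unvisited neighbor, start there a depth-first search through unvisited vertices. If this search visits $K$ vertices, abort it and declare these vertices a new group. In either case, return to the tour.
3. After the tour, return to $x_s$.

Every visited vertex lies in $V(3K)$. The depth-first searches cost $O(1)$ per newly visited vertex. The remaining work is $O(1)$ for the initial group and $O(K)$ for each other group, which has $K$ vertices. This proves the cost bound.

At termination, a visited vertex with an unvisited neighbor must belong to an unprocessed group. Suppose that some vertex of $V(K)$ is unvisited, and take the first unvisited vertex on a shortest path to it. Its predecessor belongs to an unprocessed group that is still eligible for processing, a contradiction. ∎

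### B. Number of Accessible Vertices

**Lemma 3.** For all integers $j,K\ge1$,
$$|V_j(K)|\le C\,2^{nj}\exp(-c\,j^n/K^{n-1}).$$

*Proof.* We first prove a moment bound for dilated cubes, of the kind used in [16]. For $s\ge1$, set
$$F_s:=s^{-n}\sum_{u\in V}\mathbf 1_{\mathbf B(u,s\varrho(u))}.$$
Fix $u$. If $\varrho(u')\le\varrho(u)$ and the dilated cubes of $u$ and $u'$ meet, then $Q_{u'}\subset\mathbf B(u,3s\varrho(u))$. By disjointness, the sum of $\varrho(u')^n$ over these $u'$ is at most $Cs^n\varrho(u)^n$.

For an integer $q\ge1$, expand $F_s^q$ and order each tuple so that $\varrho(u_1)\ge\dots\ge\varrho(u_q)$. Bound the volume of each nonempty intersection by $(2s\varrho(u_q))^n$, and sum successively over $u_q,\dots,u_2$. This gives
$$\int F_s^q\le q!\,s^{-nq}(2s)^n(Cs^n)^{q-1}\sum_u\varrho(u)^n\le q!\,C^q,\tag{2}$$
uniformly in $s$.

The lemma is trivial if $j\le10$ or $V_j(K)$ is empty. Otherwise $K\ge j-2$ by (1). Let $\lambda$ be the least power of two with $\lambda\ge8K/j$, so that $1\le\lambda\le16K/j$, and put
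$$G:=\sum_{s=1,2,4,\dots,\lambda}\frac{s}{2\lambda}F_s.$$
The weights sum to less than one, so $G$ also satisfies (2) by Minkowski's inequality. Summing the exponential series yields
$$\int_X e^{cG}\le C.\tag{3}$$

Take $v\in V_j(K)$, a point $x\in Q_v$, and a simple path $x_s=v_0,\dots,v_l=v$ with $l\le K$. Write $\varrho_i=\varrho(v_i)$ and $t_i=\|x-v_i\|+\varrho_i$. Then $t_0\ge1/4$, $t_l\le2^{1-j}$ and $t_{i-1}\le t_i+2\varrho_i$. Hence
$$\sum_{i=1}^l\frac{\varrho_i}{t_i}\ge\frac12\ln\frac{t_0}{t_l}\ge\frac{(j-3)\ln2}{2}\ge\frac j4.$$
The terms smaller than $1/\lambda$ contribute at most $K/\lambda\le j/8$.

For each remaining index $i$, let $s_i$ be the least power of two with $s_i\ge t_i/\varrho_i$. Then $1\le s_i\le\lambda$, $x\in\mathbf B(v_i,s_i\varrho_i)$, and $\sum_i s_i^{-1}\ge j/16$. Since $n\ge2$,
$$G(x)\ge\frac1{2\lambda}\sum_i s_i^{1-n}\ge\frac{\lambda^{1-n}}2\sum_i s_i^{-1}\ge c\,\frac{j^n}{K^{n-1}}.$$
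This holds on $|V_j(K)|$ disjoint cubes of volume $(2^{-j}/64)^n$. The claim follows from (3). ∎

**Theorem 1.** There is a deterministic zoom strategy, depending on $\delta$ but not on $k$, with the following property. If $k\ge L$ and $k_\delta(\mathcal O)\le k$, it finds a safe path after at most
$$C\,\delta^{-n}\exp(-c\,L^n/k^{n-1})\tag{4}$$
regions, all of radius at least $\omega\delta/8$.

*Proof.* Let $K\ge L$. By Lemma 3, there are at most $C\delta^{-n/2}$ vertices of $V(K)$ with $j\le L/2$, including the $O(1)$ vertices with $j\le0$. Summing Lemma 3 over $L/2<j\le L+\log_2(4/\omega)$, and using $L^n/K^{n-1}\le L$, we obtain
$$|V(K)|\le C\delta^{-n}\exp(-cL^n/K^{n-1}).\tag{5}$$

Put $k_*:=L^{n/(n-1)}$. For $k_i=2^i\lceil L\rceil\le k_*$, $i=0,1,\dots$, run Lemma 2 with $K=\lceil128/\omega\rceil k_i$. If all these rounds fail, run an unrestricted depth-first search of the graph, at cost $O(\delta^{-n})$.

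By (5), round $i$ costs at most $C\delta^{-n}e^{-cY_i}$, where $Y_i=L^n/k_i^{n-1}\ge1$. Since $Y_{i-1}\ge2Y_i\ge Y_i+1$, the total cost through round $i$ has a bound of the same form.

If $k\le k_*/2$, Lemma 1 gives success in a round with $k_i\le2k$, which proves (4). If $k>k_*/2$, the strategy succeeds at cost $O(\delta^{-n})$, and the exponential in (4) is bounded below. The bound on the radii follows from (1) and the definition of $V$. ∎

## IV. Limits of Dynamic Quantization

### A. Hidden Doors

We use the standard averaging argument for randomized algorithms [17].

**Lemma 4.** Let $W^R\supset\mathcal S_0$ and $W^B\ni x_f$ be disjoint open subsets of $X$, and let $\mathcal O_*$ be the complement of their union. Let $D_1,\dots,D_N\subset X$ be open sets, with no point in more than $2^n$ of them. A test method that solves all the environments $\mathcal O_i:=\mathcal O_*\setminus D_i$ has cost at least $\frac13\lfloor N/(3\cdot2^n)\rfloor$ on one of them.

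*Proof.* Fix a test $g$, and consider the indices with $\inf_{\mathcal O_i}g>\inf_{\mathcal O_*}g$. Some point of $\mathcal O_*$ has a value below all these finitely many infima, so it belongs to all the corresponding $D_i$. Hence there are at most $2^n$ such indices.

Fix the random choices, and run the method on $\mathcal O_*$ for at most $T$ tests. For all but $2^nT$ indices, the run on $\mathcal O_i$ is identical. By connectedness, any path from $x_s$ to $x_f$ meets $\mathcal O_*$, so it is safe for at most $2^n$ indices. For uniformly random $i$, the probability of success within $T$ tests is therefore at most $2^n(T+1)/N$.

Take $T+1=\lfloor N/(3\cdot2^n)\rfloor$, which we may assume positive. The method then makes at least $T+1$ tests with probability at least $1/3$. ∎

### B. Two Interlaced Networks

We build a red network from $x_s$ and a blue network from $x_f$. They are disjoint, but both reach many small cells through short chains. Fix integers $J,p\ge1$.

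**Skeletons.** The *cells of level $j$* are the closed cubes of side $3^{-j}$ in the ternary subdivision of $[0,1]^n$. Measure the first two coordinates in units of $3^{-j}$. In that plane, the *red lines* of level $j$ are those where $x_1$ is an odd integer or $x_2$ is an even integer. The *blue lines* are those where $x_1$ is even or $x_2$ is odd. Multiplication by three preserves parity, so a line keeps its color at all later levels.

The *red corner* of a cell has $(x_1,x_2)$ of type (odd, even), and its *blue corner* has type (even, odd). For both corners, the other coordinates take their smallest values in the cell.

In units of $3^{-j}$, apply the fold $t\mapsto\operatorname{dist}(t,6\mathbb Z)$ to $x_1$ and $x_2$. It is 1-Lipschitz, preserves parity, and maps the planar projection of each cell of level $j-1$ isometrically onto $[0,3]^2$. Consider the trees
$$T^R=([1,3]\times\{0\})\cup(\{1,3\}\times[0,2]),$$
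$$T^B=([0,2]\times\{3\})\cup(\{0,2\}\times[1,3]).$$
Each lies on lines of its own color and contains all corners of that color in $[0,3]^2$.

For a cell $Q$ of level $j$ with parent $P$, join the red corner of $P$ to the red corner of $Q$ as follows. First follow the copy of $T^R$ in $P$, and then adjust the other coordinates one at a time. The resulting path $\gamma^R(Q)\subset P$ has at most $n$ axis-parallel segments. Define $\gamma^B(Q)$ in the same way.

Let $\Gamma_j^R$ and $\Gamma_j^B$ be the unions of these paths at level $j$. Add to $\Gamma^R_1$ the *stem* from $x_s$ to $(1,0,\dots,0)$, and to $\Gamma_1^B$ the stem from $x_f$ to $(0,1,0,\dots,0)$. The stems are at distance one from each other and project onto level-zero lines of their own colors. We claim that
$$\operatorname{dist}(\Gamma_i^R,\Gamma_j^B)\ge3^{-\max\{i,j\}}.\tag{6}$$
To see this, fold at level $\max\{i,j\}$. The two trees are at distance one. Red lines of earlier levels fold into $\{x_1=3\}\cup\{x_2=0\}$, which is at distance one from $T^B$. Blue lines of earlier levels fold into $\{x_1=0\}\cup\{x_2=3\}$, which is at distance one from $T^R$. These facts cover all cases.

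**Retained cells.** Retain every cell of level at most $p$. Retain a cell of level $j>p$ if its parent is retained and its distance from $\Gamma^R_{j-p}\cup\Gamma^B_{j-p}$ exceeds $3^{-j}$. Let $\alpha_j$ be the retained fraction at level $j$.

Near a given cell of level $j-p-1$, these two skeletons consist of $O(1)$ segments of length at most $3^{p+1-j}$. They exclude at most $C3^p$ of its descendants of level $j$. Therefore
$$\alpha_j\ge\alpha_{j-1}-\theta\alpha_{j-p-1},\qquad\theta:=C3^{-p(n-1)}.$$
Assume from now on that $p\ge p_0(n)$, so that $2\theta p\le1/2$. Then $\alpha_j\ge(1-2\theta)\alpha_{j-1}$ by induction, because the induction hypothesis gives $\alpha_{j-p-1}\le(1-2\theta)^{-p}\alpha_{j-1}\le2\alpha_{j-1}$. Consequently,
$$\alpha_J\ge(1-2\theta)^J\ge\exp(-CJ3^{-p(n-1)}).\tag{7}$$

**Corridors.** Put $w_j:=\frac19\,3^{-\min\{j+p,J\}}$. Let $W^R$ be the union of:

- the open $w_j$-neighborhoods of $\gamma^R(Q)$, for retained cells $Q$ of levels $1\le j\le J$;
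- the open $w_1$-neighborhood of the red stem;
- the open cube of radius $1/3$ about $x_s$.

Define $W^B$ likewise, without the last cube.

These two sets are disjoint. Consider two of the paths used, of opposite colors and levels $i\le j$. If $j\le i+p$, their distance is at least $9w_i$ by (6). If $j>i+p$, the second path lies in a retained cell of level $i+p$, and their distance again exceeds $9w_i$. Since $w_j\le w_i$, their neighborhoods are disjoint. The cube about $x_s$ lies in $\{x_1>5/3\}$ and also misses $W^B$.

**Short chains.** Starting from $\mathcal S_0$, contract to radius $w_1/2$. Then follow the red stem and red paths to any retained cell of level $J$. At level $j$, use radius $r=w_j/2$ and steps of length at most $(1-\omega)r$. Each level takes $O(3^p)$ cubes, and at most two concentric cubes accomplish each change of level. The same construction joins $x_f$ to the blue corner of the cell. Each of the two sequences has
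$$O(J3^p)\text{ cubes, all of radius at least }3^{-J}/18.\tag{8}$$

### C. The Lower Bound

**Theorem 2.** There is a constant $C_0$ such that the following holds for $k\ge C_0L$. Every test method that solves all environments with $k_\delta(\mathcal O)\le k$ has cost at least
$$c\,\delta^{-n}\exp(-C\,L^n/k^{n-1})$$
on one of them. This remains true if the obstacles in $X$ are restricted to finite unions of boxes.

*Proof.* Let $J$ be the largest integer with $3^{-J}/18\ge\delta$. For each retained cell $P$ of level $J$, let the door $D_P$ be its open $w_J$-neighborhood. No point belongs to more than $2^n$ doors. The free space of $\mathcal O_*\setminus D_P$ is a finite union of open rectangular sets, so its complement in $\overline X$ is a finite union of boxes.

When $D_P$ is open, $O(1)$ cubes join the two sequences in (8) across $P$. Hence $k_\delta(\mathcal O_*\setminus D_P)\le C_1J3^p$. Choose the largest $p$ with $C_1J3^p\le k$. If $C_0$ is large, then $p\ge p_0$.

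Since $J\le L$ and $3^{-p}\le3C_1L/k$, (7) shows that the number of doors is
$$N=3^{nJ}\alpha_J\ge c\,\delta^{-n}\exp(-CL^n/k^{n-1}).$$
Also $N\ge(3^n/2)^J$, which exceeds $3\cdot2^n$ for small $\delta$. Lemma 4 completes the proof. ∎

For a method that solves every environment with finite $k_\delta$, define its *competitive ratio* as the supremum, over these environments, of its cost divided by $k_\delta(\mathcal O)$.

**Corollary 1.** The optimal competitive ratio is
$$\Theta\big(\delta^{-n}L^{-n/(n-1)}\big),$$
both for deterministic zoom strategies and for randomized test methods.

*Proof.* For the lower bound, apply Theorem 2 with $k=k_*=L^{n/(n-1)}$. For the upper bound, use the strategy of Theorem 1. If $k=k_\delta(\mathcal O)\ge L$, its ratio is at most $C\delta^{-n}k_*^{-1}\,y\,e^{-cy^{n-1}}$ with $y=k_*/k$, and $ye^{-cy^{n-1}}$ is bounded. If $k<L$, its cost is at most $C\delta^{-n}e^{-cL}\le C\delta^{-n}/k_*$. ∎

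## V. Environments with Box Obstacles

The environments of Theorem 2 contain many obstacles. We now bound their number. An *$m$-box environment* is the union of $\mathbb R^n\setminus X$ and at most $m$ boxes, which may overlap.

**Theorem 3.** There is a constant $C_0$ such that the following holds for $m\ge C_0$ and $k\ge C_0(L+\log_2^2m)$. Over the $m$-box environments with $k_\delta(\mathcal O)\le k$, the optimal worst-case cost is
$$\Theta\big(\delta^{1-n}\min\{m,\sqrt{mk},\delta^{-1}\}\big),$$
both for deterministic zoom strategies and for randomized test methods. Here the method may depend on $\delta$, $k$ and $m$.

*Proof of the upper bound.* By Lemmas 1 and 2 and summation over $j$, it suffices to prove, with $r=2^{-j}$, that
$$|V_j(K)|\le Cr^{1-n}\min\{m,\sqrt{mK},r^{-1}\}.\tag{9}$$
Treat the $2n$ faces of $X$ as additional boxes. Each $v\in V_j(K)$ lies on a fixed lattice of mesh $r/16$, outside some box $\prod_l[a_l,b_l]$ and within $2r$ of it. Hence some coordinate $v_i$ is within $2r$ of an endpoint $a\in\{a_i,b_i\}$. This gives the bounds $Cr^{-n}$ and $Cmr^{1-n}$.

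Put $t=\sqrt{K/m}$. These two bounds imply (9) if $t>1$ or $t<2r$, so assume $2r\le t\le1$. The vertices for which another coordinate $v_l$ lies within $2t$ of $a_l$ or $b_l$ number at most $Cmt\,r^{1-n}$. For every remaining vertex, $v_l\in[a_l+2t,b_l-2t]$ for all $l\ne i$.

Cover $X$ by $O(t^{-n})$ cubes of side $t$. Fix one such cube $R$ and a direction $i$, and let $R^+$ be the closed $t$-neighborhood of $R$. Let $A$ be the compact set of values $a'$ for which $R^+\cap\{x_i=a'\}$ is nonempty and contained in $\mathcal O$. For a remaining vertex $v\in R$ with direction $i$, we have $a\in A$. Thus $v_i$ is within $2r$ of an endpoint of the component $I$ of $\mathbb R\setminus A$ that contains it.

Suppose that $I$ is bounded, and follow a path of at most $K$ edges from $v$ to $x_s$. While the path stays in $\mathbf B(v,t)\subset R^+$, its $i$-th coordinate stays in $I$, so its vertices have $\varrho\le|I|$. If it leaves this cube, then $K|I|/2\ge t$. Otherwise $|I|\ge\varrho(x_s)\ge1/4$. In both cases, $|I|\ge t/(4K)$.

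Since $R^+$ has side $3t$, at most $12K+2$ components occur, including the unbounded ones. Each accounts for at most $C(t/r)^{n-1}$ vertices. Summing over $R$ and $i$ gives
$$|V_j(K)|\le C(mt+K/t)\,r^{1-n},$$
which proves (9).

*Proof of the lower bound.* Carry out the construction of Section IV-B in the plane, with $p\ge p_0$ least such that $3^p\ge J$. By (7), at least $c9^J$ squares of level $J$ are retained. By (8), their colored corners are reached with $O(J^2)$ cubes.

Rescale and reflect a retained square so that it becomes $[0,1]^2$, with red corner $(1,0)$ and blue corner $(0,1)$. Corridors of level $j\le J-p$ miss it, by the retention rule. All other corridors have radius $1/9$ in these units and follow lines of their own colors. Inside the square, therefore,
$$W^R\subset\{x_1>\tfrac89\}\cup\{x_2<\tfrac19\},\qquad W^B\subset\{x_1<\tfrac19\}\cup\{x_2>\tfrac89\}.$$

Fix an integer $h\ge1$, and cut $(1/4,3/4)$ into $2h$ equal open intervals $I_1,\dots,I_{2h}$. In every retained square, add two interleaved combs:

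- to $W^R$, add $(\frac14,1)\times(0,\frac38)$ and the teeth $I_l\times(\frac14,\frac58)$ for odd $l$;
- to $W^B$, add $(0,\frac34)\times(\frac58,1)$ and the teeth $I_l\times(\frac38,\frac34)$ for even $l$.

The two sets remain disjoint, and each comb overlaps the corridor at its own corner. Adjacent teeth are separated by a flat wall. Now multiply both sets by $(-2,3)^{n-2}$.

In the original units, a tooth has width $u=3^{-J}/(4h)$. Assume $u\ge16\delta$. As doors, take disjoint open cubes of radius $2\delta$ centered on the walls. Choose their centers with rescaled second coordinate in $[7/16,9/16]$ and coordinates $3,\dots,n$ in $[0,1]$. We can place
$$N\ge c\,9^Jh\,3^{-J}\delta^{1-n}=c\,h3^J\delta^{1-n}\tag{10}$$
such doors.

Suppose that the door centered at $z$ is open. From the two corners, the points $z\pm(u/4)e_1$ are reached along the teeth with $O(h)$ cubes, ending at radius $u/8$. Next use the free cubes $\mathbf B(z\pm2re_1,r)$, with $r$ decreasing geometrically from $u/8$ to $\delta$. Consecutive ones are joined by $O(1)$ cubes, and $O(1)$ cubes of radius $\delta$ cross the door. Coordinates $3,\dots,n$ are adjusted in the stems at cost $O(3^p)$. Hence
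$$k_\delta\le C_1(J^2+h+L).\tag{11}$$

To count boxes, consider the planar obstacle set before a door is opened. Outside the central squares $(1/4,3/4)^2$, it is a union of closed faces of a grid of mesh $3^{-J}/72$. Inside each central square, it consists of $O(h)$ segments. Opening a door replaces one wall by at most $2n$ boxes. After increasing $C_1$, at most $C_1h9^J$ boxes are needed.

Choose $h=\lfloor c\min\{m,k,\delta^{-1}\}\rfloor$ with $c$ small, and then take $C_0$ large. Let $J$ be the largest integer such that
$$C_1h9^J\le m,\qquad h3^J\le1/(64\delta).$$
Then $h,J\ge1$, $u\ge16\delta$ and $J\le\log_2m$, so (11) is at most $k$. By maximality of $J$,
$$h3^J\ge c\min\{\sqrt{hm},\delta^{-1}\}\ge c\min\{m,\sqrt{mk},\delta^{-1}\}.$$
The result follows from (10) and Lemma 4. ∎

## VI. Illustrative Example

The vehicle in [1] has two position coordinates and a heading, and its obstacles do not depend on the heading. Minimizing a test function over the heading turns any test in the state space into a planar test. The lower bounds with $n=2$ therefore apply to this vehicle, and the upper bounds apply to the choice of its position regions. The optimal worst-case costs are as follows.

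| Obstacles | Bound on the best chain | Cost of finding a safe path |
|---|---|---|
| arbitrary | $\kappa L$, with $\kappa$ a large constant | $\delta^{-2+\Theta(1/\kappa)}$ |
| arbitrary | $L^{3/2}$ | $\delta^{-2}e^{-\Theta(\sqrt L)}$ |
| arbitrary | $L^2$ | $\Theta(\delta^{-2})$ |
| $\lfloor1/\delta\rfloor$ boxes | $2C_0L^2$ | $\Theta(\delta^{-3/2}L)$ |

In the third row, $O(\log^2(1/\delta))$ abstract states cover a safe path. Nevertheless, a method that learns the obstacles by labeling cells as free or blocked must, in the worst case, label a constant fraction of the number of cells in the uniform grid.

## VII. Conclusion

We determined the worst-case cost of choosing zoom regions when obstacles are accessed through tests. The saving over a uniform grid is $\exp(\Theta(L^n/k^{n-1}))$ for $k\gtrsim L$, and the update rule of [1] attains it with suitable centers. We also obtained the optimal competitive ratio and the optimal order for box obstacles. The best constant in the exponent, the box problem for $k$ below order $L+\log^2m$, and upper bounds for plants that cannot follow arbitrary paths remain open.
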